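\documentclass[a4paper,10pt]{article}
\usepackage[a4paper,top=1.3in,bottom=1.3in,left=0.9in,right=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CP}{C_{\mathrm{P}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large The Stretched-Exponential Cost of Sampling under\\
Superlinear Growth and Convexity at Infinity}
\author{Claude}
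\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors in the exponent, the cost of sampling from
$e^{-\beta u}$ in high dimension $d$ when $u$ is $L$-semi-convex and its
subgradient is strongly monotone at distances above $R$ and bounded by
$m+K|x|^p$. These are the assumptions under which Lytras, Makras and Sabanis
analyse the tamed subgradient Langevin algorithm SG-TULA. The exponent is
\[
  \Phi=\beta R^2\min\bigl\{L,\;K^{2/(p+1)}(d/\beta)^{(p-1)/(p+1)}\bigr\}.
\]
We construct smooth potentials on which every algorithm needs $e^{c\Phi}$
queries. For each $p>1$ they disprove the log-Sobolev bound of that work, which
involves neither $L$ nor $d$. Conversely, we prove a Poincar\'e inequality with
constant of order $e^{C\Phi}$, valid even without semi-convexity, and deduce that
SG-TULA reaches accuracy $\epsilon$ in $(de^{\Phi}/\epsilon)^{\mathcal{O}(p)}$
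iterations. Without semi-convexity, the Poincar\'e constant is therefore bounded
in the dimension when $p=1$, whereas for $p>1$ the optimal cost of sampling is
$\exp(\Theta(d^{(p-1)/(p+1)}))$.
\end{abstract}

\section{Introduction, Purpose and Scope}

A guarantee for a Langevin algorithm has two parts. The discretisation error can
be reduced by a better scheme, while the time needed to reach equilibrium is a
property of the target. We ask how short that time can be, and whether any other
algorithm can avoid it, for non-convex potentials with superlinear gradients.

The setting is that of \citet{LMS}. The target is
$\pi_\beta\propto e^{-\beta u}$ on $\Rd$. The potential is $L$-semi-convex (A1),
its subgradient $h$ is $\mu$-strongly monotone between points at distance at
least $R$ (A2), and $|h(x)|\le m+K|x|^p$ (A3). Their Theorem~1 bounds the $W_2$
error of SG-TULA with stepsize $\lambda$ by a term of order $\lambda^{1/4}$ and a
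term of order $e^{-n\lambda/T_0}$. The time $T_0$ is computed from the following
bound on the log-Sobolev constant, stated in their Remark~10:
\begin{equation}\label{eq:claim}
  \rho\le\frac{2}{\beta\mu}
  \exp\Bigl(\beta\Bigl[4R(m+KR^p)+\frac{\mu}{2}R^2\Bigr]\Bigr).
\end{equation}
Neither $d$ nor $L$ appears in \eqref{eq:claim}. This suggests that
semi-convexity matters only for the discretisation, and that one could remove it
and keep a polynomial dependence on the dimension. That would be a useful
extension, since regularised ReLU networks satisfy A2 and A3 but in general have
concave kinks (Section~\ref{sec:relu}).

We show that the extension is possible for $p=1$ and impossible for every $p>1$,
and we identify its cost. Put
\begin{equation}\label{eq:Phi}
  r_\star=\Bigl(\frac{d}{\beta K}\Bigr)^{\frac1{p+1}},\qquad
  \kappa_d=\frac{d}{\beta r_\star^2}
  =K^{\frac2{p+1}}\Bigl(\frac d\beta\Bigr)^{\frac{p-1}{p+1}},\qquad
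  \Phi=\min\Bigl\{\underbrace{\beta LR^2}_{\text{semi-convexity}},\;
  \underbrace{\beta\kappa_dR^2}_{\text{growth}}\Bigr\}.
\end{equation}
The value $L=\infty$ is allowed and means that A1 is not imposed. The results
concern large $d/\beta$, as made precise in condition \eqref{eq:H}, and $c,C$
denote absolute constants.

\medskip
\noindent\textbf{Theorem~\ref{thm:lower} (informal).}
\emph{There are smooth potentials satisfying A1--A3 whose Poincar\'e constant is
at least $cR^2e^{c\Phi}$, and on which every sampling algorithm needs $e^{c\Phi}$
queries.}

\medskip
\noindent\textbf{Theorems~\ref{thm:upper} and \ref{thm:alg} (informal).}
\emph{Every potential satisfying A1--A3 has Poincar\'e constant at most
$C(\beta\mu)^{-1}e^{C\Phi}$, and SG-TULA samples from it to total variation
$\epsilon$ in $\mathcal{O}((de^{\Phi}/\epsilon)^{Cp})$ iterations.}
\medskip

The exponent has a simple origin. A gradient of size $K|x|^p$ can confine
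$\pi_\beta$ near the sphere of radius $r_\star$, where the tangential curvature
is $\kappa_d$. That curvature leaves room for a barrier of width $R$ and height
$\kappa_dR^2$ without violating A2. The harder half of the paper is to show that
no potential does worse. Without A1 there is no lower bound on the Hessian, and
the gradient at a typical point can be of order $\kappa_dr_\star$. A Lipschitz
estimate thus allows barriers of height $\kappa_dr_\star R$, which is of order
$d^{p/(p+1)}$. We remove the factor $r_\star/R$ by applying A2 in random
directions transverse to the barrier.

Theorem~\ref{thm:lower} shows that \eqref{eq:claim} is false for every $p>1$, as
is the $W_2$ estimate if $T_0$ is computed from it (Corollary~\ref{cor:T0}). The
faulty step is in Lemma~19 of \citet{LMS}, where A2, a condition on pairs of
points, is used as strong convexity outside the ball of radius $R$. Our potentials
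are convex near the origin and non-convex far from it. Their qualitative statement
that the rate is dimension-free remains true if $L$ is held fixed. Their two worked
examples are convex outside a ball and are not of the kind constructed here.
Table~\ref{tab:comparison} compares the bounds.

We do not match the constants $c$ and $C$ in the exponent, and we make no claim
when $\beta$ is much larger than $d$.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\hline
\textbf{Work} & \textbf{Convexity} & \textbf{Regularity} & \textbf{Exponent}\\
\hline
\citet{RRT} & dissipative & Lipschitz gradient & $\tilde{\mathcal{O}}(\beta+d)$\\
\citet{Ma} & outside a ball & Lipschitz gradient & $\mathcal{O}(\beta LR^2)$\\
\citet{Eberle} & A2 & A1 & $\mathcal{O}(\beta LR^2)$\\
\citet{LMS} & A2 & A1, A3 & \eqref{eq:claim}, false for $p>1$\\
\hline
\textbf{This work} & A2 & A3, with or without A1 &
$\Theta(\beta R^2\min\{L,\kappa_d\})$\\
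\hline
\end{tabular}
\caption{Exponent of the relaxation time of the Langevin diffusion. In the last
row the lower bound applies to every algorithm.}
\label{tab:comparison}
\end{table}

\section{Literature Review}

\subsection{Upper Bounds under Convexity at Infinity}
Two different conditions go by this name. For potentials that are strongly convex
outside a ball, \citet{Ma} construct a strongly convex function at bounded
distance and apply the Holley--Stroock principle. This is the argument behind
\eqref{eq:claim}. For the condition on pairs, reflection coupling gives
dimension-free contraction \citep{Eberle} and, under further regularity, Lipschitz
transport maps \citep{ConfortiEichinger}. These results need a bound on the
failure of monotonicity at short distances that is uniform in space, such as A1.
A recent preprint \citep{Uniform} also obtains functional inequalities from a
strongly convex reference potential at bounded distance. The branch $\beta LR^2$
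of our upper bound is therefore known, and we include its short proof only for
completeness. The new branch is $\beta\kappa_dR^2$. Under A2 and A3 alone the
failure of monotonicity may be unbounded in space. The potential is still
dissipative, but bounds based on dissipativity are exponential in $d$ \citep{RRT}.

\subsection{Lower Bounds}
Hiding a well in a random direction is a standard way to prove that sampling is
hard. It gives bounds exponential in $d$ in \citet{LRG}, \citet{Chak} and
\citet{HeZhang}, and we use the same device. The closest of these works is
\citet{Chak}, which treats potentials with bounded Hessian that are strongly
convex outside a ball. There the complexity is exponential if the radius is a
large multiple of $\sqrt d$, and polynomial if it is a small multiple, so that
high dimension helps. Theorem~\ref{thm:lower} shows that this effect is absent
under A2. Even for a bounded Hessian and $p=1$, the bound $e^{c\Phi}$ persists as
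$d\to\infty$ with $R$ fixed. \citet{ZhouSuzuki} prove a query lower bound linear
in the log-Sobolev condition number. They take the log-Sobolev constant as given,
whereas our question is how large A1--A3 allow it to be. We know of no earlier
upper or lower bound for this class with the exponent $(p-1)/(p+1)$.

\subsection{Methods}
Several steps adapt known ideas. The doubling argument in Lemma~\ref{lem:two} is
familiar from the theory of approximately midconvex functions \citep{NgNikodem}.
Lemma~\ref{lem:transport} rests on the displacement interpolation of
\citet{McCann}. Lemmas~\ref{lem:star} and \ref{lem:heat} are in the spirit of the
bound of \citet{KLS} on the average local conductance of a convex body that
contains a ball. The passage to a log-Sobolev inequality follows
\citet{BobkovLedoux}. Lemma~\ref{lem:euler} is a crude version of the Duhamel
argument of \citet{BencheikhJourdain}, with the dimension tracked. We claim no new
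discretisation rate.

\section{Notation}
The letters $c,C$ denote positive absolute constants, and $A$ denotes a constant
depending only on $(\beta,\mu,R,m,K,p)$. All three may change from line to line.
The vector $\xi$ is standard Gaussian in $\Rd$, and $\Law(X)$ is the law of $X$.
We write $\TV$ for total variation distance and $W_2$ for Wasserstein distance.
For a signed measure, $\nu\phi=\int\phi\,d\nu$ and
$\|\nu\|=\sup_{|\phi|\le1}|\nu\phi|$. The Poincar\'e and log-Sobolev constants of
$\pi_\beta$ are the least $\CP$ and $\rho$ such that
\[
  \Var_{\pi_\beta}(f)\le\CP\int|\nabla f|^2d\pi_\beta,\qquad
  \Ent_{\pi_\beta}(f^2)\le\rho\int|\nabla f|^2d\pi_\beta
\]
for all bounded Lipschitz $f$. It suffices to test smooth $f$, and
$2\CP\le\rho$ \citep[Proposition~5.1.3]{BGL}.

\section{The Algorithms}
The Langevin diffusion is $dZ_t=-h(Z_t)\,dt+\sqrt{2/\beta}\,dB_t$. Its
discretisation SG-TULA \citep{LMS} is
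\begin{equation}\label{eq:scheme}
  \theta_{n+1}=\theta_n-\lambda h_\lambda(\theta_n)
  +\sqrt{2\lambda/\beta}\,\xi_{n+1},\qquad
  h_\lambda(x)=\mu x+\frac{h(x)-\mu x}{1+\lambda^{1/2}|h(x)-\mu x|},
\end{equation}
where the $\xi_n$ are independent copies of $\xi$.

The lower bound covers a much larger class. An \emph{$N$-query algorithm} knows
all the parameters, chooses at most $N$ points adaptively and possibly at random,
and outputs a point of $\Rd$. At each chosen point it is told the germ of $u$,
which includes the value, the subgradients and all derivatives that exist. Its
computation is unrestricted.

\section{Assumptions \& Consequences}
The potential $u$ is locally Lipschitz and $h$ is any measurable selection of its
Clarke subdifferential. The parameters satisfy $\beta,\mu,R,m,K>0$, $p\ge1$ and
$0<L\le\infty$.

\begin{assumption}[A1]
If $L<\infty$, then $u+\frac L2|\cdot|^2$ is convex.
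\end{assumption}
\begin{assumption}[A2]
$\ip{h(x)-h(y)}{x-y}\ge\mu|x-y|^2$ whenever $|x-y|\ge R$.
\end{assumption}
\begin{assumption}[A3]
$|h(x)|\le m+K|x|^p$ for all $x$.
\end{assumption}

Let $\U$ be the class of potentials on $\Rd$ satisfying A1--A3. Let $\mathsf Q$ be
the least $N$ for which some $N$-query algorithm has output within total variation
$1/2$ of $\pi_\beta$ for every $u\in\U$. Throughout the paper the parameters
satisfy
\begin{equation}\label{eq:H}\tag{H}
  r_\star\ge C_0R,\qquad d\ge\max\{2,\beta m^2/\mu\},\qquad
  \min\{L,\kappa_d\}\ge C_0\mu,\qquad \mu t\le m+Kt^p\ \ (t\ge0),
\end{equation}
where $C_0\ge3000$ is an absolute constant fixed in Section~\ref{sec:hidden}. The
first two conditions say that the dimension is large. The last two say that the
class contains $\mu|x|^2/2$ with room to spare.

\begin{definition}
A potential is \emph{regular} if it is $C^\infty$, satisfies A1 and A2, and
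satisfies A3 with $(2m,2K)$ in place of $(m,K)$.
\end{definition}

The upper bounds reduce to regular potentials (Appendix~\ref{app:pre}). They rest
on the next two lemmas. The first recovers the exact inequality of strong
convexity, provided the two endpoints are displaced sideways.

\begin{lemma}\label{lem:two}
Let $u$ be regular and $x,y,v\in\Rd$. Suppose that the component of $v$ orthogonal
to $y-x$ has length at least $2R$. Then for all $s\in[0,1]$,
\[
  u\bigl((1-s)x+sy\bigr)\le(1-s)\,\frac{u(x+v)+u(x-v)}2
  +s\,\frac{u(y+v)+u(y-v)}2-\frac\mu2s(1-s)|x-y|^2 .
\]
\end{lemma}

The second says that $u$ can increase only slowly under a contraction towards any
point of a ball of radius comparable to $r_\star$.

\begin{lemma}\label{lem:star}
Let $u$ be regular and $r=r_\star/3$. For all $x\in\Rd$, $t\ge0$ and $|w|\le rt$,
\begin{align}
  \ip{h(x)}{x}&\ge\tfrac\mu2|x|^2-2d/\beta,\label{eq:diss}\\
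  r|h(x)|&\le\ip{h(x)}{x}+10d/\beta,\label{eq:radial}\\
  u\bigl(e^{-t}(x+w)\bigr)&\le u(x)+10\,t\,d/\beta.\label{eq:shrink}
\end{align}
\end{lemma}
\noindent Both lemmas are proved in Appendix~\ref{app:proofs}.

\section{Main Results}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:H} and $\Phi\ge C$. There is a family of $C^\infty$ potentials
$u_e\in\U$, indexed by unit vectors $e$, with $\nabla u_e(0)=0$ and
$\|\nabla^2u_e\|\le\min\{L,\kappa_d\}$, such that the following hold.
\begin{itemize}
\item[\rm(i)] Every $u_e$ satisfies $\rho/2\ge\CP\ge cR^2e^{c\Phi}$.
\item[\rm(ii)] For every $N$-query algorithm with $N\le e^{c\Phi}$ there is a
$u_e$ on which the law $\nu$ of the output satisfies $\TV(\nu,\pi_\beta)>1/2$ and
$W_2(\nu,\pi_\beta)\ge cR$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:H}. Every $u\in\U$ satisfies
\[
  \CP\le\frac{C}{\beta\mu}\,e^{C\Phi}
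  \qquad\text{and, if $L<\infty$,}\qquad
  \rho\le\frac{C(1+\beta LR^2)}{\beta\mu}\,e^{C\Phi}.
\]
\end{theorem}

\begin{theorem}\label{thm:alg}
Assume \eqref{eq:H}, let $\theta_0$ be uniform on the unit ball, and let
$\epsilon\in(0,1)$. There are $\lambda>0$ and $n\le A(de^{\Phi}/\epsilon)^{Cp}$
such that the iterates \eqref{eq:scheme} satisfy
$\TV(\Law(\theta_n),\pi_\beta)\le\epsilon$ for every $u\in\U$. The constant $A$
depends on neither $d$ nor $L$.
\end{theorem}
\noindent The three theorems are proved in Appendix~\ref{app:proofs}.

\begin{corollary}\label{cor:order}
Fix $p>1$ and $\beta,\mu,R,m,K$ with $\mu t\le m+Kt^p$ for all $t\ge0$, and let
$L=L(d)\in[\log d,\infty]$. As $d\to\infty$, both $\log\mathsf Q$ and
$\log\sup_{\U}\CP$ are
\[
  \Theta\bigl(\min\{L,\;d^{(p-1)/(p+1)}\}\bigr).
\]
So is $\log\sup_\U\rho$ if $L$ is at most polynomial in $d$. If instead $p=1$,
then $\sup_\U\CP$ stays bounded as $d\to\infty$ and $\mathsf Q$ is at most
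polynomial in $d$, even for $L=\infty$.
\end{corollary}
\begin{proof}
For $p>1$, condition \eqref{eq:H} holds for large $d$ and $\log d=\mathcal O(\Phi)$,
so the three theorems apply. For $p=1$, enlarge the class so that $L=\infty$ and
$K\ge C_0\mu$. Then \eqref{eq:H} holds for large $d$, and $\Phi=\beta KR^2$.
\end{proof}

\begin{corollary}\label{cor:T0}
Let $u$ be one of the potentials of Theorem~\ref{thm:lower} and let $T_0>0$.
Suppose that for each initial law with bounded density relative to $\pi_\beta$
there is $C'<\infty$ such that
\[
  W_2(\Law(\theta_n),\pi_\beta)\le C'\bigl(\lambda^{1/4}+e^{-n\lambda/T_0}\bigr)
\]
for all $n$ and all small $\lambda$. Then $T_0\ge c\beta R^2e^{c\Phi}$.
\end{corollary}
\noindent The proof is in Appendix~\ref{app:proofs}. Take $p>1$ and $L=\kappa_d$,
and fix the other parameters. The value of $T_0$ that \citet{LMS} derive from
\eqref{eq:claim} depends on $L$ only through a logarithm, so it is
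$\mathcal O(\log d)$. Corollary~\ref{cor:T0} requires
$T_0\ge\exp(\Omega(d^{(p-1)/(p+1)}))$.

\section{Proof Strategy}
Take $\beta=1$ in this outline.
\begin{enumerate}
\item For the lower bound we start from a radial potential with curvature $\mu$
near the origin and curvature $\kappa\asymp\min\{L,\kappa_d\}$ where its mass
lies. We add a downward step at distance of order $R$ in a hidden direction, and
switch the step off away from the typical shell. A query sees it with probability
at most $e^{-c\kappa R^2}$.
\item For the upper bound, let $W(x)$ be a high quantile of $u(x+\sigma\xi)$, where
$\sigma^2\asymp R^2/d$. By Lemma~\ref{lem:two}, $u$ lies below the chords of $W$.
Optimal transport turns this into a Cheeger inequality with $e^{-W}$ on the left
and $e^{-u}$ on the right.
\item It remains to compare $W$ with $u$ under a law $f^2\pi_\beta$ of small
Dirichlet energy. By \eqref{eq:radial} and an integration by parts, $|h|$ has mean
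$\mathcal O(d/r_\star)$ under this law. The heat equation then shows that
$x+\sigma\xi$ is typically within $\mathcal O(R^2/r_\star)$ of the sublevel set
$\{u\le u(x)+2\}$, although it is at distance of order $R$ from $x$. This is where
the factor $r_\star/R$ is gained.
\item By \eqref{eq:shrink}, a dilation by $e^{-\delta}$ with
$\delta\asymp R^2/r_\star^2$ absorbs that distance. It costs
$e^{\mathcal O(d\delta)}$ in volume and in energy, and
$d\delta\asymp\kappa_dR^2$.
\item Finally, we compare SG-TULA with the diffusion in total variation over short
time windows. The errors of successive windows add, so the number of iterations is
polynomial in the relaxation time.
\end{enumerate}

\section{Examples}

\subsection{A Hidden Well on the Typical Shell}\label{sec:hidden}
Fix a non-decreasing $C^\infty$ function $\varsigma$ with $\varsigma=0$ on
$(-\infty,0]$ and $\varsigma=1$ on $[1,\infty)$. Given $\kappa\ge\mu$ and
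$0<\ell\le r_1:=\sqrt{d/(\beta\kappa)}$, define
\begin{align*}
  k(t)&=\mu+(\kappa-\mu)\,\varsigma(16t/r_1-1),\qquad
  u_0(x)=\frac{\kappa r_1^2}{2}+\int_{r_1}^{|x|}k(t)\,t\,dt,\\
  w_e(x)&=-9\kappa\ell^2\,\varsigma\bigl(4|x|/r_1-1\bigr)\,
  \varsigma\bigl(3-|x|/r_1\bigr)\,\varsigma\bigl(\ip ex/\ell-2\bigr),
  \qquad u_e=u_0+w_e .
\end{align*}
Since $k$ is non-decreasing, $\nabla^2u_0(x)\succeq k(|x|)\mathrm I_d$. Also
$u_0(x)\ge\kappa|x|^2/2$, with equality for $|x|\ge r_1/8$. By the chain rule there
is an absolute constant $C_1\ge1$, depending only on $\varsigma$, such that
\begin{equation}\label{eq:C1}
  |\nabla w_e|\le C_1\kappa\ell,\qquad\|\nabla^2u_e\|\le C_1\kappa .
\end{equation}
We now choose
\begin{equation}\label{eq:choice}
  \kappa=\frac{\min\{L,\kappa_d\}}{256\,C_1},\qquad\ell=\frac{R}{12\,C_1},\qquad
  C_0=3000\,C_1 .
\end{equation}
Under \eqref{eq:H} this gives $\kappa\ge6\mu$, $r_1\ge16r_\star$ and
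$\ell\le r_1/4$.

\begin{proposition}[A1--A3 hold]\label{prop:class}
Under \eqref{eq:H} and \eqref{eq:choice}, $u_e\in\U$ and
$\|\nabla^2u_e\|\le\min\{L,\kappa_d\}$.
\end{proposition}
\begin{proof}
The Hessian bound, and hence A1, follows from \eqref{eq:C1}.

For A2, let $D=|x-y|\ge R$. If $|x|,|y|\le r_1/4$, then $\nabla w_e$ vanishes at
both points, and $u_0$ is $\mu$-strongly convex. Otherwise consider the part of
the segment $[x,y]$ inside the ball of radius $r_1/8$. It has length at most
$r_1/4$, and if it is non-empty the remaining part has length at least $r_1/8$.
Hence $\nabla^2u_0=\kappa\mathrm I_d$ on at least a third of the segment, and
\[
  \ip{\nabla u_e(x)-\nabla u_e(y)}{x-y}
  \ge\frac{\kappa D^2}3-2C_1\kappa\ell D\ge\frac{\kappa D^2}6\ge\mu D^2 .
\]

For A3, if $|x|\le r_1/16$ then $|\nabla u_e(x)|=\mu|x|\le m+K|x|^p$ by
\eqref{eq:H}. Otherwise $|x|\ge r_\star\ge R$, and
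\[
  |\nabla u_e(x)|\le\kappa|x|+\kappa R/12\le\kappa_d|x|
  =Kr_\star^{p-1}|x|\le K|x|^p.\qedhere
\]
\end{proof}

\subsection{Regularised ReLU Networks}\label{sec:relu}
The case $L=\infty$ contains natural potentials. Let $x\in\Rd$ collect the weights
of a bias-free ReLU network with $p\ge2$ weight matrices. Let $w(x)$ be the average,
over inputs of norm at most one, of a loss that is $1$-Lipschitz in the output.
The gradient in one matrix is bounded by the product of the norms of the others,
so every subgradient of $w$ has norm at most $\sqrt p\,|x|^{p-1}$. For $\eta>0$ put
\[
  u(x)=w(x)+\eta\Bigl(\frac{|x|^{p+1}}{p+1}+\frac{|x|^2}2\Bigr).
\]
With $D=|x-y|$, the inequality
$\ip{|x|^{p-1}x-|y|^{p-1}y}{x-y}\ge\frac12(|x|^{p-1}+|y|^{p-1})D^2$ gives
\[
  \ip{h(x)-h(y)}{x-y}\ge\eta D^2
  +\bigl(|x|^{p-1}+|y|^{p-1}\bigr)\bigl(\eta D^2/2-\sqrt p\,D\bigr).
\]
Thus A2 and A3 hold with $\mu=\eta$, $R=2\sqrt p/\eta$ and $m=K=2\eta+\sqrt p$,
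whatever the widths. In general A1 fails for every finite $L$, because a term such
as $-a\max(b,0)$ has a concave kink when $a>0$. Theorem~\ref{thm:alg} still applies.
At fixed depth, temperature, regularisation and accuracy it gives
$\exp(\mathcal O(d^{(p-1)/(p+1)}))$ iterations. We do not claim the lower bound for
these networks.

\appendix

\section{Technical Prerequisites}\label{app:pre}

\emph{Temperature.} Replacing $(u,\beta,L,\mu,m,K)$ by
$(\beta u,1,\beta L,\beta\mu,\beta m,\beta K)$ preserves $\pi_\beta$, $r_\star$,
$\Phi$ and \eqref{eq:H}. We therefore take $\beta=1$, and write $\pi=\pi_1$, in
every proof that does not involve the scheme \eqref{eq:scheme}.

\emph{Regularity.} Let $u\in\U$, and let $u_\varepsilon$ be its convolution with a
smooth probability density supported in the ball of radius $\varepsilon$.
Assumptions A1 and A2 are preserved by translation and averaging. Also
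$|\nabla u_\varepsilon(x)|\le m+K(|x|+\varepsilon)^p\le2m+2K|x|^p$ for small
$\varepsilon$. Thus $u_\varepsilon$ is regular.

For a regular $u$ and a unit vector $e$, A2 and A3 give
\begin{equation}\label{eq:ray}
  \ip{h(te)}{e}\ge\mu t-2m\quad(t\ge R),\qquad
  \ip{h(te)}{e}\ge-2m-2KR^p\quad(0\le t\le R).
\end{equation}
Integrating along rays, we obtain
\begin{equation}\label{eq:coercive}
  u(x)\ge u(0)+\mu|x|^2/4-A .
\end{equation}
By dominated convergence, the Gibbs measure of $u_\varepsilon$ tends to that of $u$
in total variation. Functional inequalities for bounded Lipschitz $f$ therefore
pass to the limit. Moreover $\nabla u_\varepsilon\to h$ almost everywhere. If
$\theta_0$ has a density, induction on $n$ shows that the law of $\theta_n$ for
$u_\varepsilon$ tends in total variation to its law for $u$. Hence it suffices to
prove Theorems~\ref{thm:upper} and \ref{thm:alg} for regular potentials.

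\section{Transport \& Smoothing Estimates}
In this appendix $\beta=1$ and $u$ is regular.

\begin{lemma}\label{lem:transport}
Let $W:\Rd\to\mathbb R$ be measurable. Suppose that for all $x,y$ and $s\in[0,1]$,
\begin{equation}\label{eq:chord}
  u\bigl((1-s)x+sy\bigr)\le(1-s)W(x)+sW(y)-\tfrac\mu2s(1-s)|x-y|^2 .
\end{equation}
If $f$ is smooth, bounded and Lipschitz, and $0$ is a median of $f$ under
$e^{-W}dx$, then
\[
  \int f^2e^{-W}dx\le\frac4{\sqrt\mu}\int|f|\,|\nabla f|\,e^{-u}dx .
\]
\end{lemma}
\begin{proof}
Taking $s=0$ gives $W\ge u$, so $e^{-W}dx$ has finite mass and finite moments.
Split $\Rd$ into sets $S_0\subset\{f\le0\}$ and $S_1\subset\{f\ge0\}$ of equal
mass, and put $q_i=\mathbf 1_{S_i}e^{-W}$.

We use the following facts \citep[Proposition~1.3 and Theorem~4.4]{McCann}. Let $T$
be the gradient of a convex function that pushes $q_0$ to $q_1$, and let
$T_s=(1-s)\,\mathrm{id}+sT$. For each $s\in[0,1]$ the image of $q_0$ under $T_s$
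has a density $q_s$, and
\[
  q_0(x)=q_s(T_sx)\det\bigl((1-s)\mathrm I_d+s\,DT(x)\bigr)
  \qquad\text{for $q_0$-almost every }x,
\]
where $DT\succeq0$ is the Alexandrov derivative.

The determinant is at least $(\det DT)^s$. Hence, with $a_s=\mu s(1-s)$,
\[
  q_s(T_sx)\le q_0(x)^{1-s}q_1(Tx)^s
  \le\exp\bigl(-u(T_sx)-a_s|Tx-x|^2/2\bigr).
\]
Since $\sup_{t\ge0}te^{-at^2/2}=(ea)^{-1/2}$, it follows that
$|Tx-x|\le(ea_s)^{-1/2}e^{-u(T_sx)}/q_s(T_sx)$. For $g=f|f|$ we obtain
\begin{align*}
  \int f^2e^{-W}dx=\int\bigl(g(Tx)-g(x)\bigr)q_0(x)\,dx
  &\le\int_0^1\!\!\int|\nabla g(T_sx)|\,|Tx-x|\,q_0(x)\,dx\,ds\\
  &\le\int_0^1\frac{ds}{\sqrt{ea_s}}\int|\nabla g|\,e^{-u}dx .
\end{align*}
The integral in $s$ is less than $2/\sqrt\mu$, and $|\nabla g|=2|f||\nabla f|$.
\end{proof}

\begin{lemma}\label{lem:heat}
Let $X$ have a $C^1$ density $q$ and be independent of $\xi$. For every $\tau>0$,
\[
  \E\dist\bigl(X+\tau\xi,\;\{u\le u(X)+2\}\bigr)
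  \le\frac{\tau^2}2\Bigl(\int|\nabla q|\,dx+2\int|h|\,q\,dx\Bigr).
\]
\end{lemma}
\begin{proof}
For $j\in\mathbb Z$ let $q_j=q\cdot(1-|u-j|)_+$. These functions are Lipschitz and
compactly supported, and $\sum_jq_j=q$. At most two of them are non-zero at any
point, so $\sum_j|\nabla q_j|\le|\nabla q|+2|h|q$ almost everywhere.

For each $j$ with $q_j\not\equiv0$ let $\phi_j=\dist(\cdot,\{u\le j+1\})$, a
$1$-Lipschitz function. If $q_j(x)>0$, then $\phi_j(x)=0$ and
$\{u\le j+1\}\subset\{u\le u(x)+2\}$. So the expectation is at most
$\sum_j\int\phi_j\,(q_j*\gamma_{\tau^2})\,dx$, where $\gamma_t$ is the density of
$\sqrt t\,\xi$. The integral $\int\phi_j\,(q_j*\gamma_t)\,dx$ vanishes at $t=0$. By
the heat equation its derivative in $t$ is
\[
  -\frac12\int\ip{\nabla\phi_j}{(\nabla q_j)*\gamma_t}\,dx
  \le\frac12\int|\nabla q_j|\,dx .
\]
Integrate over $t\in[0,\tau^2]$ and sum over $j$.
\end{proof}

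\section{Discretisation Error Estimates}

\begin{lemma}\label{lem:euler}
Let $a,G>0$, let $b$ be Lipschitz and $\tilde b$ measurable, and suppose that
$|b|,|\tilde b|\le G$ and $|b-\tilde b|\le a^{1/2}G^2$. Let $\alpha_t$ be the law
at time $t$ of the solution of $dY=b(Y)\,dt+\sqrt2\,dB$. Let $\nu_n$ be the law
after $n$ steps of the chain $x\mapsto x+a\tilde b(x)+\sqrt{2a}\,\xi$. If
$\nu_0=\alpha_0$, then
\[
  \|\alpha_{na}-\nu_n\|\le C(1+G^2na)\,\omega,\qquad
  \omega:=(\sqrt d\,aG^2)^{1/4}.
\]
\end{lemma}
\begin{proof}
We may assume that $aG^2\le1/32$. Markov kernels contract $\|\cdot\|$, so errors
over consecutive time windows add. It therefore suffices to prove the bound
$C\omega$ for $t=na\le1/(16G^2)$ and every initial law.

Let $H_s\phi(x)=\E\phi(x+\sqrt{2s}\,\xi)$, where $|\phi|\le1$ and $\phi$ is smooth
with bounded derivatives. Differentiating the Gaussian kernel gives
$|\nabla H_s\phi|\le s^{-1/2}$, $\|\nabla^2H_s\phi\|\le C/s$ and
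$|\partial_sH_s\phi|\le C\sqrt d/s$. Using $\min\{1,z\}\le z^{1/4}$ and the
semigroup property, we get for $0\le a'\le a$,
\begin{equation}\label{eq:heatreg}
  |H_{s+a'}\phi-H_s\phi|+s^{1/2}|\nabla H_{s+a'}\phi-\nabla H_s\phi|
  \le C(\sqrt d\,a/s)^{1/4}.
\end{equation}
It\^o's formula gives, for all $s\ge0$,
\begin{equation}\label{eq:duhamel}
  \alpha_s\phi=\alpha_0H_s\phi+\int_0^s\alpha_z\ip b{\nabla H_{s-z}\phi}\,dz .
\end{equation}
Write $\underline s=a\lfloor s/a\rfloor$. For $a\le s\le t$, we have
$\underline s\ge s/2$, so \eqref{eq:heatreg}, \eqref{eq:duhamel} and $G^2s\le1$ yield
\[
  \|\alpha_s-\alpha_{\underline s}\|
  \le C(\sqrt d\,a/s)^{1/4}+CG(\sqrt d\,as)^{1/4}+2G\sqrt a
  \le C(\sqrt d\,a/s)^{1/4}.
\]
The final bound is trivial for $s<a$. Hence replacing the integral in
\eqref{eq:duhamel} at time $t$ by its left Riemann sum changes it by at most
\[
  CG(\sqrt d\,a)^{1/4}\int_0^t\bigl[(t-s)^{-1/2}s^{-1/4}+(t-s)^{-3/4}\bigr]ds
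  \le C\omega .
\]
For the chain, telescoping gives
\[
  \nu_n\phi=\nu_0H_t\phi+\sum_{k<n}
  \nu_k\bigl[H_{t-ka}\phi(\cdot+a\tilde b)-H_{t-ka}\phi\bigr].
\]
By Taylor's formula and $a\le t-ka$, the $k$th bracket differs from
$a\ip b{\nabla H_{t-ka}\phi}$ by at most $Ca^{3/2}G^2(t-ka)^{-1/2}$. These errors
sum to at most $Ca^{1/2}G\le C\omega$. Subtracting the two expansions and writing
$e_k=\|\alpha_{ka}-\nu_k\|$, we find
\[
  e_n\le C\omega+\sum_{k<n}aG(t-ka)^{-1/2}e_k\le C\omega+\tfrac12\max_{k<n}e_k .
\]
Thus $e_n\le2C\omega$ by induction.
\end{proof}

\begin{lemma}\label{lem:local}
Let $u$ be regular, $Z_0=\theta_0$, $T\ge1$ and $\epsilon\in(0,1)$. Put
$V=(dT+\E|\theta_0|^2)/\epsilon$. If $n\ge AV^{5p+5}$ and $\lambda=\beta T/n$, then
$\TV(\Law(\theta_n),\Law(Z_{\beta T}))\le\epsilon$.
\end{lemma}
\begin{proof}
By \eqref{eq:ray}, $\ip{h(x)}x\ge\mu|x|^2/2-A$. The same holds for $h_\lambda(x)$,
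which is a convex combination of $h(x)$ and $\mu x$. Also
$|h_\lambda(x)|^2\le2\mu^2|x|^2+2/\lambda$. For $\lambda\le1/(2\mu)$ it follows that
\[
  \E\bigl[|\theta_{k+1}|^2\bigm|\theta_k\bigr]\le|\theta_k|^2+Ad\lambda .
\]
So $|\theta_k|^2+Ad\lambda(n-k)$ is a non-negative supermartingale for $k\le n$.
By It\^o's formula, so is $|Z_t|^2+Ad(\beta T-t)$ for $t\le\beta T$. By the maximal
inequality, each process leaves the ball of radius $D=AV^{1/2}$ with probability at
most $\epsilon/3$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on this ball and
to zero outside its double. Put $b=-\beta\chi h$, $\tilde b=-\beta\chi h_\lambda$
and $a=\lambda/\beta$. Since $|h-h_\lambda|\le\lambda^{1/2}|h-\mu x|^2$,
Lemma~\ref{lem:euler} applies with $G=AV^{p/2}\ge1$. Its two processes agree with
$(Z_{\beta t})$ and $(\theta_k)$ until these leave the ball. Its bound is at most
$\epsilon/3$ once $n\ge C\sqrt d\,T^5G^{10}/\epsilon^4$. This condition and
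$\lambda\le1/(2\mu)$ both follow from $n\ge AV^{5p+5}$.
\end{proof}

\section{Postponed Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:two}}
\begin{proof}
Let $\tilde u=u-\mu|\cdot|^2/2$. If $|w|\ge R$, then A2 gives
\[
  \tilde u(z+w)-2\tilde u(z)+\tilde u(z-w)
  =\int_0^1\ip{\nabla\tilde u(z+tw)-\nabla\tilde u(z+tw-w)}{w}\,dt\ge0 .
\]
Thus $\tilde u$ is midpoint convex on every pair of points at distance at least
$2R$. Put
\[
  z_s=(1-s)x+sy,\qquad\bar u(z)=\frac{\tilde u(z+v)+\tilde u(z-v)}2,\qquad
  F(s)=\tilde u(z_s)-(1-s)\bar u(x)-s\bar u(y).
\]
Let $s\le1/2$. The point $z_s$ is the midpoint of $z_s+v/2$ and $z_s-v/2$. In turn,
$z_s\pm v/2$ is the midpoint of $x\pm v$ and $z_{2s}$. By the hypothesis on $v$,
all three pairs are at distance at least $2R$. Hence
\[
  \tilde u(z_s)\le\tfrac12\bar u(x)+\tfrac12\tilde u(z_{2s}),
  \qquad\text{that is,}\qquad F(s)\le\tfrac12F(2s).
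\]
By symmetry, $F(s)\le\frac12F(2s-1)$ for $s\ge1/2$. So $\max F\le\frac12\max F$,
and $F\le0$. Adding back the quadratic and discarding the term $-\mu|v|^2/2$ gives
the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:star}}
\begin{proof}
Take $\beta=1$ and write $M(t)=2m+2Kt^p$. By \eqref{eq:H},
$m^2\le\mu d\le\kappa_dd=d^2/r_\star^2$. Since $Kr_\star^{p+1}=d$, we have
$r_\star M(r_\star)\le4d$. As $R\le r$, also $RM(R)\le rM(r)\le4d/3$.

For $|x|\ge R$, \eqref{eq:ray} gives
$\ip{h(x)}x\ge\mu|x|^2/2-2m^2/\mu$. For $|x|<R$ we have $\ip{h(x)}x\ge-4d/3$ and
$\mu|x|^2/2\le\kappa_dr_\star^2/2=d/2$. This proves \eqref{eq:diss}.

We next show that
\begin{equation}\label{eq:star}
  \ip{h(x)}{x-y}\ge-10d\qquad\text{for all }x\in\Rd,\ |y|\le r .
\end{equation}
If $|x|\le3r$, the left side is at least $-4rM(r_\star)\ge-16d/3$. Let $|x|>3r$.
Every point of the segment from $y$ to $(x+y)/2$ is at distance at least $r\ge R$
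from $x$. By A2, the derivative of $u$ in the direction $x-y$ at such a point is at
most its value at $x$. Averaging over the segment gives
\[
  \ip{h(x)}{x-y}\ge2\bigl[u\bigl(\tfrac{x+y}2\bigr)-u(y)\bigr]
  \ge-2\bigl[u(y)-\inf u\bigr].
\]
Now $u(y)-u(0)\le rM(r)$, and \eqref{eq:ray} gives $u(0)-\inf u\le RM(R)+2m^2/\mu$.
Thus $u(y)-\inf u\le14d/3$, which proves \eqref{eq:star}.

Optimising over $y$ in \eqref{eq:star} gives \eqref{eq:radial}. For
\eqref{eq:shrink}, let $t>0$ and $y=w/(e^t-1)$, so that $|y|\le r$. The path
$x_s=y+e^{-s}(x-y)$ runs from $x_0=x$ to $x_t=e^{-t}(x+w)$. Along it the derivative
of $u$ is $-\ip{h(x_s)}{x_s-y}\le10d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Take $\beta=1$ and the potentials of Section~\ref{sec:hidden}. They have the stated
regularity by Proposition~\ref{prop:class}. By \eqref{eq:choice},
$\Delta:=\kappa\ell^2$ is a fixed absolute multiple of $\Phi$. We may thus assume
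that $\Delta\ge200$, and then $d=\kappa r_1^2\ge16\Delta$. Define
\[
  E_e=\{\ip ex\ge2\ell,\ |x|\le3r_1\},\qquad
  E_e'=\{\ip ex>\ell,\ |x|<4r_1\},\qquad
  \Sigma=\{r_1/2\le|x|\le2r_1\}.
\]
We have $u_e=u_0$ outside the closed set $E_e$, and $E_e$ is at distance at least
$\ell$ from the complement of $E_e'$.

\emph{Location of the mass.} Let $\gamma$ be the centred Gaussian law with
covariance $\kappa^{-1}\mathrm I_d$, and let
$Z_\gamma=\int e^{-\kappa|x|^2/2}dx$. Since $u_0\ge\kappa|x|^2/2$, the integral of
$e^{-u_e}$ outside $E_e$ is at most $Z_\gamma$. On
$\Sigma\cap\{\ip ex\ge3\ell\}\subset E_e$ we have $u_e=\kappa|x|^2/2-9\Delta$.

Under $\gamma$, the event $3\ell\le\ip ex\le4\ell$ has probability at least
$\frac13\sqrt\Delta\,e^{-8\Delta}\ge2e^{-8\Delta}$. Independently, by Chebyshev's
inequality, the component of $x$ orthogonal to $e$ has squared norm in
$[r_1^2/4,3r_1^2]$ with probability at least $1/2$. Together these events imply
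$x\in\Sigma$, because $4\ell\le r_1$. Hence
$\int_{E_e}e^{-u_e}dx\ge e^{\Delta}Z_\gamma$, and
\begin{equation}\label{eq:mass}
  \pi(E_e)\ge1-e^{-\Delta}.
\end{equation}

\emph{Part (i).} Let $f(x)=\min\{1,(2-\ip ex/\ell)_+\}$ and $Z=\int e^{-u_e}dx$. On
$\{\ip ex<2\ell\}$ we have $u_e=u_0$, and $\gamma(\Sigma)\ge1/2$ by Chebyshev's
inequality. Therefore
\[
  Z\int|\nabla f|^2d\pi\le\ell^{-2}Z_\gamma\,e^{-\Delta/2},\qquad
  Z\,\pi(f=1)\ge Z_\gamma\,\gamma\bigl(\Sigma\cap\{\ip ex\le0\}\bigr)\ge Z_\gamma/4 .
\]
Also $\pi(f=0)\ge1/2$ by \eqref{eq:mass}. Since
$\Var_\pi(f)\ge\pi(f=0)\,\pi(f=1)$, we get $\CP\ge\ell^2e^{\Delta/2}/8$.

\emph{Part (ii).} Let $e$ be uniform on the unit sphere. A cap
$\{\ip e\vartheta\ge t\}$ with $|\vartheta|=1$ has probability at most
$e^{-dt^2/2}$ \citep[Lemma~2.2]{Ball}. So for every fixed $x$,
\[
  \Prob(x\in E_e')\le\exp\Bigl(-\frac{d\ell^2}{32r_1^2}\Bigr)=e^{-\Delta/32}.
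\]
Run the algorithm on $u_0$, with internal randomness independent of $e$. Its
queries and its output all avoid $E_e'$, except on an event of probability at most
$(N+1)e^{-\Delta/32}$. This is at most $1/4$ for $N\le e^{\Delta/64}$. Outside that
event, the run on $u_e$ with the same internal randomness is identical. Hence there
is an $e$ for which the output law on $u_e$ satisfies $\nu(E_e')\le1/4$.

By \eqref{eq:mass}, $\TV(\nu,\pi)\ge3/4-e^{-\Delta}>1/2$. Moreover, every coupling
of $\nu$ and $\pi$ moves mass more than $1/2$ from the complement of $E_e'$ to
$E_e$. Thus $W_2(\nu,\pi)\ge\ell/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Take $\beta=1$ and $u$ regular, and add a constant so that $\int e^{-u}dx=1$.
Steps 1--4 prove the bound in terms of $\kappa_d$ and do not use A1.

\emph{Step 1: the quantile potential.} Let $\sigma^2=32R^2/d$ and
\[
  W(x)=\min\bigl\{t:\ \Prob\bigl(u(x+\sigma\xi)\le t\bigr)\ge31/32\bigr\}.
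\]
This function is finite and has closed sublevel sets. Fix $x,y$ and let
$v=\sigma\xi$. By the Paley--Zygmund inequality, a $\chi^2$ variable with $d-1$
degrees of freedom is at least $(d-1)/4$ with probability at least $3/16$. So with
probability at least $3/16$, the component of $v$ orthogonal to $y-x$ has length at
least $2R$. The four inequalities $u(x\pm v)\le W(x)$ and $u(y\pm v)\le W(y)$ fail
with total probability at most $1/8$. Some $v$ therefore meets all five
requirements, and Lemma~\ref{lem:two} shows that $W$ satisfies \eqref{eq:chord}.

Let $f$ be smooth, bounded, Lipschitz and non-constant. Shift and scale it so that
$0$ is a median of $f$ under $e^{-W}dx$ and $\int f^2d\pi=1$. Then
$\Var_\pi(f)\le1$, and we need a lower bound on $\eta^2:=\int|\nabla f|^2d\pi$. We
may assume that $\eta^2\le\mu$. By Lemma~\ref{lem:transport},
\begin{equation}\label{eq:step1}
  \int f^2e^{-W}dx\le4\eta/\sqrt\mu .
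\end{equation}

\emph{Step 2: moments under $f^2\pi$.} Let $q=f^2e^{-u}$ and
$S^2=\int|x|^2q\,dx$. Integration by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:ibp}
  \int\ip{h(x)}x\,q\,dx=d+2\int f\ip{\nabla f}x\,d\pi\le d+2\eta S .
\end{equation}
Combine this with \eqref{eq:diss} and $2\eta S\le\mu S^2/4+4$. We get
$\mu S^2\le4(3d+4)\le20d$, and so $2S\le7d/\sqrt\mu$. Then \eqref{eq:radial} and
\eqref{eq:ibp} give $\int|h|\,q\,dx\le18d/r$. Also $2\eta\le2\sqrt{\kappa_d}\le d/r$.
Hence
\begin{equation}\label{eq:step2}
  \int|\nabla q|\,dx+2\int|h|\,q\,dx\le2\eta+3\int|h|\,q\,dx\le55d/r .
\end{equation}

\emph{Step 3: comparison of $W$ and $u$.} Put
$\delta=3\cdot10^6R^2/r_\star^2$, which is at most $1/3$ by \eqref{eq:H}, and put
$\tau=e^\delta\sigma\le2\sigma$. Let $X$ have density $q$. By Lemma~\ref{lem:heat}
and \eqref{eq:step2},
\[
  \E\dist\bigl(X+\tau\xi,\{u\le u(X)+2\}\bigr)
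  \le\frac{64R^2}d\cdot\frac{55d}r\le\frac{r\delta}{64}.
\]
Apply Markov's inequality first in $X$ and then in $\xi$. This gives a set
$\mathcal G$ with $\int_{\mathcal G}q\,dx\ge1/2$ and the following property. For
each $x\in\mathcal G$, with probability at least $31/32$ we can write
$x+\tau\xi=x'+w$, where $u(x')\le u(x)+2$ and $|w|\le r\delta$. On that event
\eqref{eq:shrink} gives
$u(e^{-\delta}x+\sigma\xi)=u(e^{-\delta}(x'+w))\le u(x)+2+10d\delta$. Therefore
\begin{equation}\label{eq:step3}
  W(e^{-\delta}x)\le u(x)+2+10d\delta\qquad\text{for all }x\in\mathcal G .
\end{equation}

\emph{Step 4: the cost of the dilation.} With $g=f^2$ we have
\[
  \frac12\le\int\bigl|g(x)-g(e^{-\delta}x)\bigr|e^{-u(x)}dx
  +\int_{\mathcal G}g(e^{-\delta}x)\,e^{-u(x)}dx=:I_1+I_2 .
\]
By \eqref{eq:shrink} with $w=0$, $u(x)\ge u(e^{-t}x)-10d\delta$ for
$0\le t\le\delta$. The substitution $y=e^{-t}x$ contributes a Jacobian of at most
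$e^{d\delta}$. Hence
\[
  I_1\le\int_0^\delta\!\!\int|e^{-t}x|\,|\nabla g(e^{-t}x)|\,e^{-u(x)}dx\,dt
  \le\delta e^{11d\delta}\int|y|\,|\nabla g(y)|\,d\pi(y)
  \le2\delta e^{11d\delta}\eta S .
\]
By \eqref{eq:step3}, the same substitution and \eqref{eq:step1},
$I_2\le4e^{2+11d\delta}\eta/\sqrt\mu$. Using $2S\le7d/\sqrt\mu$, we conclude that
\[
  \frac12\le\frac\eta{\sqrt\mu}\,e^{11d\delta}(7d\delta+30)
  \le\frac{30\eta}{\sqrt\mu}\,e^{12d\delta}.
\]
Thus $\CP\le3600\,\mu^{-1}e^{24d\delta}$, and $d\delta=3\cdot10^6\kappa_dR^2$.

\emph{Step 5: the bound in terms of $L$.} Let $L<\infty$ and
$B=(L+\mu)R^2/2\le LR^2$. Integrate along the segment from $z$ to $y$, using A1 up
to distance $R$ from $z$ and A2 beyond it. This gives
\begin{equation}\label{eq:bregman}
  u(y)\ge u(z)+\ip{h(z)}{y-z}+\tfrac\mu2|y-z|^2-B .
\end{equation}
Hence \eqref{eq:chord} holds with $W=u+B$. Lemma~\ref{lem:transport} and the
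Cauchy--Schwarz inequality yield $\CP\le16\mu^{-1}e^{2B}$. Together with Step~4,
this proves the Poincar\'e bound.

\emph{Step 6: the log-Sobolev constant.} Let $L<\infty$ and $\psi\in C_c^\infty$.
Let $s>0$ be small, $t=1-s$ and $z=tx+sy$. Then $x=z+(s/t)v$ with $v=z-y$. By
\eqref{eq:bregman} at $y$ and A1 at $x$,
\[
  tu(x)+su(y)-u(z)\ge s\bigl(\mu|v|^2/2-B\bigr)-Ls^2|v|^2/(2t).
\]
Bound $\psi(x)$ by its second-order Taylor expansion at $z$ and maximise over $v$.
Uniformly in $x$ and $y$,
\[
  \psi(x)-tu(x)-su(y)\le\psi(z)-u(z)
  +s\Bigl(B+\frac{|\nabla\psi(z)|^2}{2\mu}\Bigr)+\mathcal O(s^2).
\]
The Pr\'ekopa--Leindler inequality, applied to $e^{\psi/t-u}$ and $e^{-u}$, gives
\[
  \Bigl(\int e^{\psi/t}d\pi\Bigr)^t\le\int\exp\Bigl(\psi
  +s\Bigl(B+\frac{|\nabla\psi|^2}{2\mu}\Bigr)+\mathcal O(s^2)\Bigr)d\pi .
\]
The two sides agree at $s=0$. Comparing their derivatives there, we get
\[
  \Ent_\pi(f^2)\le\frac2\mu\int|\nabla f|^2d\pi+B\int f^2d\pi
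\]
for $f=e^{\psi/2}$, and then for all bounded Lipschitz $f$ by approximation.
Rothaus' lemma states that
$\Ent_\pi(f^2)\le\Ent_\pi((f-\pi f)^2)+2\Var_\pi(f)$
\citep[Lemma~5.1.4]{BGL}. Hence $\rho\le2/\mu+(B+2)\CP$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
\begin{proof}
Let $u$ be regular. The unit ball has volume at least $d^{-d/2}$, so by
\eqref{eq:coercive} the density of $\theta_0$ relative to $\pi_\beta$ is at most
$e^{Ad^2}$. The process $(Z_{\beta t})$ is reversible for $\pi_\beta$, with
Dirichlet form $\int|\nabla f|^2d\pi_\beta$. The Poincar\'e inequality gives
exponential decay of the $L^2$ distance of its density from one
\citep[Theorem~4.2.5]{BGL}, so
\[
  \TV(\Law(Z_{\beta T}),\pi_\beta)\le\exp\bigl(Ad^2-T/\CP\bigr).
\]
Theorem~\ref{thm:upper} was proved for regular potentials. It shows that the right
side is at most $\epsilon/2$ for $T=Ad^2e^{C\Phi}/\epsilon$. Now apply
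Lemma~\ref{lem:local} with accuracy $\epsilon/2$. It requires
$n=\lceil A(d^3e^{C\Phi}/\epsilon^2)^{5p+5}\rceil$ iterations, and neither $n$ nor
$\lambda=\beta T/n$ depends on $u$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:T0}}
\begin{proof}
Let $f$ be Lipschitz and non-constant, with $|f|\le1$ and $\pi_\beta f=0$, and start
from the law $(1+f)\pi_\beta$. Fix $t\ge\beta$ and let $n\to\infty$ with
$\lambda=t/n$. By Lemma~\ref{lem:local} and the lower semicontinuity of $W_2$,
$W_2(\Law(Z_t),\pi_\beta)\le C'e^{-t/T_0}$. Let $P_t$ be the semigroup of $Z$. The
spectral theorem and Jensen's inequality give
\[
  \Var_{\pi_\beta}(f)\exp\Bigl(-\frac{t\int|\nabla f|^2d\pi_\beta}
  {\beta\Var_{\pi_\beta}(f)}\Bigr)
  \le\int fP_tf\,d\pi_\beta=\E f(Z_t)\le C'\operatorname{Lip}(f)\,e^{-t/T_0}.
\]
Letting $t\to\infty$ and optimising over $f$, we obtain $T_0\ge\beta\CP$. The claim
follows from Theorem~\ref{thm:lower}(i).
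\end{proof}

\section{Table of Constants}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Constant} & \textbf{Role} & \textbf{Order in $d$ when $L=\infty$}\\
\hline
$r_\star=(d/(\beta K))^{1/(p+1)}$ & confinement radius & $d^{1/(p+1)}$\\
$\kappa_d=d/(\beta r_\star^2)$ & curvature at that radius & $d^{(p-1)/(p+1)}$\\
$\sigma=R\sqrt{32/d}$ & scale of the transverse noise & $d^{-1/2}$\\
$\delta=3\cdot10^6R^2/r_\star^2$ & dilation that absorbs the noise & $d^{-2/(p+1)}$\\
$\Phi=\beta R^2\min\{L,\kappa_d\}$ & exponent of the complexity & $d^{(p-1)/(p+1)}$\\
\hline
\end{tabular}
\end{center}

\end{document}
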